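# A short proof of strong convergence of three hybrid algorithms for uniformly Lipschitzian quasi-asymptotically pseudocontractive mappings on bounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider finitely many uniformly Lipschitzian, quasi-asymptotically pseudocontractive self-mappings of a bounded closed convex subset of a real Hilbert space, having a common fixed point. Gao, Ma and Zhou proved that three hybrid projection algorithms converge strongly to the common fixed point nearest to the initial point, when the step sizes lie in a compact subinterval of $(0,1/(1+L))$ and $L$ is a common uniform Lipschitz constant. We give a short, self-contained proof of all three theorems. It uses no prior information on the geometry of the fixed point set, whose convexity comes out as a corollary.

**Keywords** Shrinking projection method · Quasi-asymptotically pseudocontractive mappings · Common fixed points · Strong convergence

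**Mathematics Subject Classification (2020)** 47H09 · 47H10 · 47J26

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, bounded, closed and convex, with diameter $d$. For $T:C\to C$, put $F(T)=\{x\in C:Tx=x\}$. If a set $K\subset H$, convex or not, has exactly one point nearest to $x$, we write $P_Kx$ for that point.

The mapping $T$ is *uniformly $L$-Lipschitzian*, where $L>0$, when
$$\|T^nx-T^ny\|\le L\|x-y\|\qquad(x,y\in C,\ n\ge1).$$
It is *quasi-asymptotically pseudocontractive* when $F(T)\neq\emptyset$ and, for some numbers $k_n\ge1$ tending to $1$,
$$\langle T^nx-p,x-p\rangle\le k_n\|x-p\|^2\qquad(x\in C,\ p\in F(T),\ n\ge1).\tag{1.1}$$

Hybrid methods approximate a fixed point by projecting one point $x_0$ onto a sequence of convex sets that contain the solutions; see Bauschke and Combettes [1] and Nakajo and Takahashi [2]. In the shrinking version of Takahashi, Takeuchi and Kubota [3], these sets decrease. Hybrid methods for pseudocontractions and their asymptotic generalizations were developed by Zhou [4, 5], Zhou and Su [6], and Liu et al. [7].

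Gao, Ma and Zhou [8, Theorems 3.1–3.3] established strong convergence of a sequential, a parallel and a cyclic shrinking method for a finite family of mappings with the two properties above. Their proofs have five, seven and eight steps. Each begins by importing from [6] the fact that the fixed point sets are closed and convex.

Shorter treatments of shrinking methods exist in other settings. For relatively nonexpansive mappings, Kimura and Takahashi [9] use Mosco convergence and Tsukada's theorem [10] to identify the limit as the projection onto the intersection of the sets. They then insert this limit in the inequalities defining the sets. Bauschke, Chen and Wang [11] use a Cauchy sequence argument to dispense with demiclosedness. We borrow both ideas. In these works, too, convexity of the target set is an input.

This raises the question of how much of the argument in [8], including the part imported from [6], is needed.

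We show that one estimate and two elementary facts about limits suffice for all three theorems. Let $F$ be the common fixed point set and $D$ the intersection of the shrinking sets. We prove
$$F\subset D,\qquad x_n\to v=P_Dx_0,\qquad v\in F.\tag{1.2}$$
Every point of $D$ other than $v$ is strictly farther from $x_0$. Thus (1.2) shows both that $P_Fx_0$ exists and that $x_n\to P_Fx_0$. The convexity lemma of [6] is then a special case of the conclusion. The only result we use without proof is the existence and uniqueness of nearest points in nonempty closed convex subsets of $H$.

## 2 Preliminaries

The three lemmas of this section are known in substance, and we prove each in full. The first is a classical special case of Tsukada's theorem [10].

**Lemma 2.1** *Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $H$ with nonempty intersection $D$. Then $P_{C_n}x_0\to P_Dx_0$ for every $x_0\in H$.*

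*Proof* Put $x_n=P_{C_n}x_0$. The numbers $\rho_n=\|x_n-x_0\|$ are nondecreasing and at most $\operatorname{dist}(x_0,D)$, so they converge. For $m\ge n$, the midpoint of $x_m$ and $x_n$ lies in $C_n$, whence
$$\|x_m-x_n\|^2=2\rho_m^2+2\rho_n^2-4\left\|\tfrac{x_m+x_n}{2}-x_0\right\|^2\le2(\rho_m^2-\rho_n^2).$$
So $\{x_n\}$ is Cauchy. Its limit $v$ lies in every $C_n$ and satisfies $\|v-x_0\|\le\operatorname{dist}(x_0,D)$. Hence $v=P_Dx_0$. □

Given $L$ and $\{k_n\}$, we abbreviate
$$\gamma(\alpha)=\alpha[1-(1+L)\alpha],\qquad\varepsilon_n=(k_n-1)d^2.$$
Then $\varepsilon_n\to0$, and (1.1) gives
$$\langle x-p,x-T^nx\rangle\ge-\varepsilon_n\qquad(x\in C,\ p\in F(T)).\tag{2.1}$$
The next estimate underlies the algorithms of [4–6, 8]. It is akin to the separating hyperplane estimates for variational inequalities in [12].

**Lemma 2.2** *Let $T:C\to C$ be uniformly $L$-Lipschitzian and satisfy (1.1). Let $n\ge1$, $u\in C$, $\alpha\in(0,1)$ and $y=(1-\alpha)u+\alpha T^nu$. Then*
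$$\gamma(\alpha)\|u-T^nu\|^2\le\langle u-p,y-T^ny\rangle+\varepsilon_n\qquad(p\in F(T)).$$

*Proof* The mapping $A=I-T^n$ is $(1+L)$-Lipschitzian, $y\in C$, and $u-y=\alpha Au$. By the Cauchy–Schwarz inequality and (2.1),
$$\begin{aligned}\langle u-p,Ay\rangle&=\alpha\|Au\|^2-\alpha\langle Au,Au-Ay\rangle+\langle y-p,Ay\rangle\\&\ge\alpha\|Au\|^2-(1+L)\alpha^2\|Au\|^2-\varepsilon_n.\qquad\square\end{aligned}$$

The last lemma rests on a device that goes back at least to Goebel and Kirk [13].

**Lemma 2.3** *Let $T:C\to C$ be uniformly $L$-Lipschitzian. If $u_n\in C$, $u_n\to v$ and $u_n-T^nu_n\to0$, then $Tv=v$.*

*Proof* We have $v\in C$ and $\|T^nv-v\|\le(1+L)\|u_n-v\|+\|u_n-T^nu_n\|\to0$. Since $T$ is continuous, $Tv=\lim T(T^nv)=\lim T^{n+1}v=v$. □

## 3 Main results

All three theorems have the following hypotheses, which are those of [8].

**(A)** The set $C\subset H$ is nonempty, bounded, closed and convex. For $1\le i\le N$, the mapping $T_i:C\to C$ is uniformly $L_i$-Lipschitzian and quasi-asymptotically pseudocontractive with sequence $\{k_{n,i}\}$. The set $F=\bigcap_{i=1}^NF(T_i)$ is nonempty. Finally, $0<a\le b<1/(1+L)$, where $L=\max_iL_i$.

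Put $k_n=\max_ik_{n,i}$, so that Section 2 applies to every $T_i$ with the same $\gamma$ and $\varepsilon_n$. On $[a,b]$ we have
$$\gamma\ge c:=a[1-(1+L)b]>0.$$

We start each algorithm at $n=1$, with arbitrary $x_0\in H$ and $x_1\in C$. The algorithms (3.1), (3.12) and (3.13) of [8] are the case $x_1=x_0\in C$. The step $n=0$ listed there for the first two changes nothing, because $T_i^0=I$.

**Theorem 3.1** *Assume* (A), *and let $\alpha_{ni}\in[a,b]$. Put $C_1^{(i)}=C_1=C$ and, for $n\ge1$ and $1\le i\le N$, define*
$$\begin{cases}
y_n^{(0)}=x_n,\qquad y_n^{(i)}=(1-\alpha_{ni})y_n^{(i-1)}+\alpha_{ni}T_i^ny_n^{(i-1)},\\[2pt]
C_{n+1}^{(i)}=\big\{w\in C_n^{(i)}:\gamma(\alpha_{ni})\|y_n^{(i-1)}-T_i^ny_n^{(i-1)}\|^2\\
\qquad\qquad\qquad\qquad\le\langle y_n^{(i-1)}-w,\,y_n^{(i)}-T_i^ny_n^{(i)}\rangle+\varepsilon_n\big\},\\[2pt]
C_{n+1}=\bigcap_{i=1}^NC_{n+1}^{(i)},\qquad x_{n+1}=P_{C_{n+1}}x_0.
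\end{cases}\tag{3.1}$$
*Then $\{x_n\}$ is well defined, $P_Fx_0$ exists, and $x_n\to P_Fx_0$ in norm.*

*Proof* We verify (1.2).

**Step 1** *The iterates converge.* Each inequality in (3.1) defines a closed convex set of points $w$, and this set contains $F$ by Lemma 2.2. So the recursion is well defined, the closed convex sets $C_n$ decrease, and $F\subset D:=\bigcap_nC_n$. By Lemma 2.1, $x_n\to v:=P_Dx_0$.

**Step 2** *The limit lies in $F$.* Suppose that $u_n:=y_n^{(i-1)}\to v$, as is the case for $i=1$. Since $v\in C_{n+1}^{(i)}$ and $\|y_n^{(i)}-T_i^ny_n^{(i)}\|\le d$,
$$c\|u_n-T_i^nu_n\|^2\le d\|u_n-v\|+\varepsilon_n\to0.$$
Hence $T_iv=v$ by Lemma 2.3, and $y_n^{(i)}=u_n-\alpha_{ni}(u_n-T_i^nu_n)\to v$. Induction on $i$ gives $v\in F$.

As $v\in F\subset D$ and $v$ is the unique point of $D$ nearest to $x_0$, it is also the unique point of $F$ nearest to $x_0$. □

**Corollary 3.1** (Zhou and Su [6]) *Under* (A), *the set $F$ is closed and convex.*

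*Proof* Run (3.1) with any $x_0$ in the closed convex hull of $F$. The closed convex set $D$ contains $F$, and so contains $x_0$. Therefore $x_0=P_Dx_0=v\in F$. □

In particular, $P_F$ is the usual metric projection onto a closed convex set. We turn to the parallel algorithm, which adds only the inequality belonging to a largest residual.

**Theorem 3.2** *Assume* (A), *and let $\alpha_n\in[a,b]$. Put $C_1=C$ and, for $n\ge1$, define*
$$\begin{cases}
y_n^i=(1-\alpha_n)x_n+\alpha_nT_i^nx_n\qquad(1\le i\le N),\\[2pt]
i_n\in\operatorname{argmax}_{1\le i\le N}\|y_n^i-x_n\|,\\[2pt]
C_{n+1}=\big\{w\in C_n:\gamma(\alpha_n)\|x_n-T_{i_n}^nx_n\|^2\le\langle x_n-w,\,y_n^{i_n}-T_{i_n}^ny_n^{i_n}\rangle+\varepsilon_n\big\},\\[2pt]
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{3.2}$$
*Then $\{x_n\}$ is well defined and $x_n\to P_Fx_0$ in norm.*

*Proof* **Step 1** *The iterates converge.* By Lemma 2.2, the decreasing closed convex sets $C_n$ contain $F$. So the recursion is well defined, and Lemma 2.1 gives $x_n\to v:=P_Dx_0$, where $D=\bigcap_nC_n\supset F$.

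**Step 2** *The limit lies in $F$.* We have $\|y_n^i-x_n\|=\alpha_n\|x_n-T_i^nx_n\|$ and $v\in C_{n+1}$. Thus, for every $i$,
$$c\|x_n-T_i^nx_n\|^2\le c\|x_n-T_{i_n}^nx_n\|^2\le d\|x_n-v\|+\varepsilon_n\to0.$$
Lemma 2.3 gives $v\in F$, so (1.2) holds. □

For the cyclic algorithm, write each $n\ge1$ uniquely as $n=(h(n)-1)N+i(n)$, with integers $h(n)\ge1$ and $1\le i(n)\le N$.

**Theorem 3.3** *Assume* (A), *and let $\alpha_n,\beta_n\in[a,b]$. Put $S_n=T_{i(n)}^{h(n)}$ and $C_1=C$ and, for $n\ge1$, define*
$$\begin{cases}
y_n=(1-\alpha_n)x_n+\alpha_nS_nx_n,\qquad z_n=(1-\beta_n)x_n+\beta_nS_ny_n,\\[2pt]
C_{n+1}=\big\{w\in C_n:\beta_n\gamma(\alpha_n)\|x_n-S_nx_n\|^2\le\langle x_n-w,\,x_n-z_n\rangle+2\varepsilon_{h(n)}\big\},\\[2pt]
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{3.3}$$
*Then $\{x_n\}$ is well defined and $x_n\to P_Fx_0$ in norm.*

*Proof* **Step 1** *The iterates converge.* Observe that
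$$x_n-z_n=\beta_n(y_n-S_ny_n)+\alpha_n\beta_n(x_n-S_nx_n).$$
Take the inner product with $x_n-p$, where $p\in F$. Lemma 2.2 for the first term and (2.1) for the second give
$$\langle x_n-p,x_n-z_n\rangle\ge\beta_n\gamma(\alpha_n)\|x_n-S_nx_n\|^2-\beta_n(1+\alpha_n)\varepsilon_{h(n)}.$$
Since $\beta_n(1+\alpha_n)\le2$, the decreasing closed convex sets $C_n$ contain $F$. So the recursion is well defined, and Lemma 2.1 gives $x_n\to v:=P_Dx_0$, where $D=\bigcap_nC_n\supset F$.

**Step 2** *The limit lies in $F$.* Fix $i$ and put $u_m=x_{(m-1)N+i}$, so that $u_m\to v$. For $n=(m-1)N+i$ we have $S_n=T_i^m$, $v\in C_{n+1}$ and $\|x_n-z_n\|\le d$. Therefore
$$ac\|u_m-T_i^mu_m\|^2\le d\|u_m-v\|+2\varepsilon_m\to0.$$
Lemma 2.3 gives $T_iv=v$. As $i$ was arbitrary, (1.2) holds. □

## 4 Comparison with earlier proofs

The proofs in [8] are the only earlier proofs of these three theorems that we know. Table 1 shows which parts of them have been removed or replaced.

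**Table 1** Ingredients of the two arguments

| Task | In [8] | Here |
|---|---|---|
| Existence of $P_Fx_0$ | Convexity lemma quoted from [6] | No separate argument |
| $F\subset C_n$ | Four separate chains of estimates | Lemma 2.2, and one identity for (3.3) |
| Convergence and nearest point property | Two quoted projection lemmas and three steps | Lemma 2.1 |
| $v\in F$, sequential case | $T_1$ and $T_2$ separately, the rest by analogy | One induction step |
| $v\in F$, parallel case | Steps 4–7, through $x_n-T_ix_n\to0$ | One inequality and Lemma 2.3 |
| $v\in F$, cyclic case | Steps 4–8, with index shifts modulo $N$ | One inequality along a subsequence and Lemma 2.3 |

Two observations account for the parts that disappear. First, the usual direct proof that $F(T)$ is convex (see [5, 6]) amounts to applying Lemmas 2.2 and 2.3 to a constant sequence. Proving convexity first and convergence afterwards therefore does the same work twice. Second, once the strong limit is available, the passage from $T_i^n$ to $T_i$ can be made at the single point $v$. No estimate of $x_n-T_ix_n$ is then required.

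The general results in [9, 11] do not contain these theorems as stated. The mappings in [9] are relatively nonexpansive. In [11, Theorem 1.3] the target set is assumed closed and convex, and the added constraints have the form $\|y_n-w\|\le\|x_n-w\|$, with no error term $\varepsilon_n$. An adaptation of either result would still need the content of Lemmas 2.2 and 2.3, as well as the convexity lemma to meet its starting assumption on the target set. Our argument adds to Lemmas 2.2 and 2.3 only the parallelogram computation of Lemma 2.1.

## 5 Conclusions

Under their original hypotheses (A) and step size conditions, the three convergence theorems of Gao, Ma and Zhou follow from the same two steps. Every common fixed point satisfies the defining inequalities, so the projections converge. Their limit also satisfies the inequalities, so it is a common fixed point. The algorithms and theorems are due to [8], and the tools are credited above. The contribution of this note is the shorter derivation, in which convexity of the fixed point set is a consequence of convergence.
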